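# THE SIMPLEX ALGORITHM WITH DEEP LOOK-AHEAD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeroslow showed that looking a fixed number k of pivots ahead does not lower the worst-case order n^m, m = ⌊d/2⌋, of the Simplex Algorithm on d-polytopes with n facets. We let k grow. For fixed d ≥ 4, his rule, which plans afresh after every pivot, still needs order n^m pivots for every k ≤ n/3 if ties go to the largest immediate gain. For 3 ≤ k ≤ n/3 it needs order at least n^{m−1} however ties are broken. If instead each plan is carried out in full, the worst case has order exactly n^m/k^{m−1} for 1 ≤ k ≤ n.

## 0. Introduction

After Klee and Minty [11] had shown that the usual pivot rule can visit in the order of n^m vertices, Jeroslow [8] proved the same for the rule of greatest improvement. He also outlined an extension to the rule that finds a best sequence of k pivots, performs the first of them, and then plans again. We call this rule J_k.

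His device is to hide every large gain behind k negligible ones. Each use of it costs about k facets, so the bound weakens as k grows, and it is only linear when k is proportional to n. Is this loss a defect of the construction, or does deep look-ahead really help?

The answer depends on what is done with the plan. Fix d ≥ 4.

- **For J_k the loss can be avoided.** If ties go to the largest immediate gain, the worst case has order n^m uniformly for k ≤ n/3. Without any assumption on ties we obtain order n^{m−1} for 3 ≤ k ≤ n/3 (Theorem 1). The range of k is best possible up to a factor depending on d.
- **If all k pivots of each plan are performed, the loss cannot be avoided.** The worst case then has order n^m/k^{m−1} for k ≤ n (Theorem 7). The lower bound comes from Jeroslow's device, and our contribution is the matching upper bound for all simple polytopes.

Thus for d ≥ 6 and k = ⌊n/3⌋, an algorithm that carries out its plans always finishes in O(n) pivots. One that reconsiders after each pivot can need order n^{m−1}, however it breaks ties.

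Our examples for J_k leave the large gain in full view. The rule always intends to collect it, but always finds that one small pivot should come first. A single long route to the gain then serves for the whole run. Any polytope with a vertex far from its optimum can supply the route, and this gives exponential lower bounds in growing dimension (Theorem 2).

The deformed products we use come from [11] and [8], and were systematized by Amenta and Ziegler [1]. Recent lower bounds cover families of steepest-edge and shadow rules [3], and rules that combine rankings of the neighbouring vertices [4, 5]. The closest recent work we know is that of Qiao and Yao [14]. They treat look-ahead for strategy iteration in deterministic discounted games with a fixed tie-breaking order, and leave arbitrary tie-breaking open in that setting. Delaying devices driven by a counter are familiar from lower bounds such as [6].

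Our upper bound counts the vertices that an algorithm skips, as Gärtner and Kaibel [7] do for other rules. It also counts the facets within reach of a vertex, in the manner of Larman [12], Kalai and Kleitman [10], and Kalai [9].

Throughout, we count the pivots performed and not the work of finding a plan.

## 1. The main construction

A *program of class* (d, n) is a simple d-polytope with at most n facets, together with a linear criterion that takes distinct values at distinct vertices. A *pivot* is a move along an edge that increases the criterion. Let B_k(v) be the set of vertices reachable from v by at most k pivots. Let dist(v) be the least number of pivots from v to the optimum, and let Δ(d, n) be the largest value of dist(v) in programs of class (d, n).

The *target* at v is the best vertex of B_k(v). A *plan* is a shortest sequence of pivots from v to the target. It has exactly k pivots unless the target is the optimum.

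The rule J_k performs the first pivot of a plan. A *tie* occurs if two plans begin with different pivots. *Greedy tie-breaking* chooses, among these first pivots, the one with the largest gain.

**Theorem 1.** *Fix d ≥ 4 and put m = ⌊d/2⌋. There is γ_d > 0 such that the following hold for all sufficiently large n.*

*(a) For every 1 ≤ k ≤ n/3, there are a program of class (d, n) and a starting vertex from which J_k with greedy tie-breaking performs at least γ_d n^m pivots.*

*(b) For every 3 ≤ k ≤ n/3, there are a program of class (d, n) and a starting vertex from which J_k performs at least γ_d n^{m−1} pivots before any tie occurs.*

**Theorem 2.** *Let 3 ≤ k ≤ Δ(e, f) + 3 and r ≥ 1. There are a program of class (e + 2r + 2, f + 11r + 5) and a starting vertex from which J_k performs at least 3^r pivots before any tie occurs.*

Any example can be raised by one dimension at the cost of two facets: multiply by a segment and start in the better of the two copies. So for Theorem 1 it suffices to work in dimension 2m.

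We begin with a form of the deformed product in which the heights of the vertices can be prescribed.

**Lemma 3.** *Let P be a simple polytope, and let η_0 < η_1 < … < η_L be affine functions on P, where L ≥ 1. For large M, the set*

$$Q=\Big\{(p,x,y):\ p\in P,\quad \eta_0(p)\le x\le \eta_L(p),\quad \sum_{l=1}^{L-1}\max\{0,\,x-\eta_l(p)\}\le y\le M\Big\}$$

*is a simple polytope with L + 3 more facets than P. It is combinatorially the product of P and an (L + 3)-gon.*

**Proof.** Because the η_l are ordered, the sum is the maximum of the L affine functions ∑_{l=1}^{i}(x − η_l(p)), for i = 0, …, L − 1. So there are L + 3 new inequalities. Over every p ∈ P they define an (L + 3)-gon, whose sides always occur in the same cyclic order.

The sets of inequalities that are tight at points of Q are therefore exactly the unions of such a set for P and such a set for the polygon. These sets determine the face lattice. ∎

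For a vertex p of P, let (p, l) denote the vertex with x = η_l(p) on the lower boundary of the polygon over p. We say that it lies in *row* l. The two remaining vertices of the polygon have y = M.

A *tower* is obtained from a simple polytope, its *base*, by applying Lemma 3 repeatedly, with functions η_l that never involve a y-coordinate. Each application is a *stage*. The *grid* consists of the vertices that lie in a row at every stage. Its graph is the Cartesian product of the graph of the base and one path for each stage. Distances in the grid will be undirected.

Every edge leaving the grid increases one y-coordinate and changes no other coordinate. Let Φ be an affine function that does not involve the y-coordinates. Subtract from Φ a small positive multiple of their sum, and then make a much smaller generic perturbation. This gives a program in which no pivot leaves the grid, and every strict inequality between values of Φ at vertices is preserved. We shall use only strict inequalities, so we may calculate with Φ on the grid.

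Call a grid path p_0, …, p_t *k-greedy* for φ if φ increases strictly along it and the following holds for all i and all 0 ≤ q ≤ k:

> p_{min(i+q, t)} is the unique maximizer of φ among the grid vertices within distance q of p_i.

It follows that p_i and p_{i+q} are at distance exactly q when q ≤ k and i + q ≤ t.

Adapting a notion of [8], call a tower over a point *k-reversible of length t* if its last x-coordinate φ has range [0, 1] and there are two grid paths of length t:

- a k-greedy path for φ, from a vertex with φ = 0 to a vertex with φ = 1;
- a k-greedy path for 1 − φ, from the second of these vertices back to the first.

The one-stage tower with η_l = l/L is k-reversible of length L for every k.

To add a stage to a reversible tower, divide the rows 0, …, L into consecutive *groups*, numbered g = 0, …, G − 1. Put φ_g = φ for even g and φ_g = 1 − φ for odd g. To the row in position i = 0, 1, … of group g assign

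$$\eta=2g+\varphi_g+i\varepsilon. \tag{1}$$

Here ε > 0 is so small that Lε is less than every nonzero difference of values of φ on the grid. In particular Lε < 1, so the functions (1) increase with the row. The new x-coordinate compares grid vertices *first by group, then by φ_g, and then by position*.

The *snake* is the following path. In each group in turn, it crosses the first row along the greedy path for φ_g. It then climbs, one row at a time, to the first row of the next group, or to row L if there is no next group.

**Lemma 4.** *Suppose the given tower is k-reversible of length t and every group has k + 1 rows. After the functions (1) are divided by a positive constant, the new tower is k-reversible of length G(t + k + 1) − 1.*

**Proof.** The snake has the stated length, and it runs from the minimum 0 of the new x-coordinate to its maximum. We divide by that maximum. To see that the snake is k-greedy, let v be one of its vertices in group g, let q ≤ k, and let p_0, …, p_t be the greedy path for φ_g.

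Suppose first that v lies over p_i in the first row of the group. No later group is within distance q. The best vertex within that distance therefore lies over p_{min(i+q,t)}. This accounts for min(q, t − i) steps, and the remaining steps are best spent on climbing. The result is the vertex q steps further along the snake.

Otherwise v lies over p_t. If no later group is within distance q, the best vertex is reached by climbing, as the snake does. If the next group is at distance q′ ≤ q, let v′ be the first vertex of the snake in it. A vertex of a later group is within distance q of v exactly when it is within distance q − q′ of v′. The first case, applied to v′, completes the argument.

Finally, reverse both the new coordinate and the order of the rows. This gives functions of the form (1) again, possibly with φ and 1 − φ exchanged. The corresponding snake is the required return path. ∎

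Lemma 4 is Jeroslow's construction with the dependence on k made explicit. Put ν = ⌊n/(4m)⌋ and suppose k < ν. Take L = ν in the first stage and G = ⌊ν/(k + 1)⌋ in each later one. With r stages we obtain a k-reversible tower of dimension 2r, with at most r(ν + 3) facets and length

$$t\ \ge\ \nu\,\big(\nu/4k\big)^{r-1}. \tag{2}$$

**Proof of Theorem 1(a).** On a k-greedy path ending at the optimum, the next k steps, or all remaining steps if there are fewer, form a plan. The first of them leads to the best neighbour. So J_k with greedy tie-breaking follows the path, and (2) with r = m settles the case k ≤ 4.

Let k ≥ 5. Start with the 1-reversible tower of m − 1 stages given by (2). Its length t is at least a constant times n^{m−1}. Add a stage of the form (1) with L = k + ν, choosing the groups as follows.

Write k − 1 = 4a + c with a ≥ 1 and 0 ≤ c ≤ 3. The sizes of the groups repeat periodically. One period consists of a group of 2 + c rows followed by 2a − 1 groups of two rows, and the last group is cut off at row L. Thus a period has k − 1 rows and an even number of groups.

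Let l ≤ ν be the first row of a group g, and let p_0, …, p_t be the greedy path for φ_g. Rows l + k − 1 and l + k are the first two rows of group g + 2a, and φ_{g+2a} = φ_g.

Consider the vertex (p_i, l) with i < t. The highest group within distance k is g + 2a. Its vertices within that distance are (p_i, l + k) and the vertices (p, l + k − 1) with p equal or adjacent to p_i. The best of them is (p_{i+1}, l + k − 1).

Hence the pivot to (p_{i+1}, l), followed by k − 1 climbing pivots, is a plan. Since (p_{i+1}, l) is also the best neighbour, the rule moves there. Over p_t, in any row of group g, the only pivot is to climb.

The rule therefore follows the snake through at least ν/5 groups, and performs at least νt/5 pivots. The number of facets is at most m(ν + 3) + k, which is at most n − 2 for large n. ∎

Ties occur in this example because the small pivot commutes with the rest of the plan. To remove them, we shall arrange that the small pivot *opens* the route that the rest of the plan uses. For this we need a quantity that changes sign at every step of a greedy path.

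Let T be a 2-reversible tower built by Lemma 4, in which the first stage has even length and every later stage has an odd number of groups. Introduce a real parameter ζ, and add to each function η a term βζ, where β is a constant depending on the stage and the row. By continuity, the functions remain ordered for |ζ| ≤ ζ_0, for some ζ_0 > 0. The last x-coordinate of a grid vertex p becomes

$$\varphi(p)+\zeta\,\psi(p)$$

for a function ψ on the grid.

**Lemma 5.** *The constants β can be chosen so that ψ has the signs +, −, +, …, −, + along each of the two greedy paths of T.*

**Proof.** In the first stage take β = (−1)^l in row l.

Suppose ψ has the property, and add a stage. Up to a positive factor, the new function at a vertex over p in group g is (−1)^g ψ(p) + β. Each group has three rows. Take β = 0 in the first and third, and β = (−1)^{g+1}K in the middle one, where K > max |ψ|.

Either snake begins group g by crossing its first or third row. The signs there alternate, starting and ending with (−1)^g. The snake then meets the sign (−1)^{g+1} in the middle row. In the remaining row it lies over an endpoint of the old paths, so the sign is (−1)^g. The next group it enters begins with the opposite sign.

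The first and last groups both have even numbers, so both endpoints have the sign +. ∎

Next we describe the route. A *fork for depth k* is a simple polytope D, given for each sufficiently small δ > 0, with affine functions z and w and vertices o, b_+, b_−. A step along an edge of D is *admissible* unless it keeps z fixed and lowers w. We require (i) below, and (ii) and (iii) for each choice of sign.

(i) We have |z| ≤ k on D, z(o) = 0, and z(b_+) = −z(b_−) > 0. Also w(b_+) = w(b_−), and this value exceeds that of w at every other vertex by at least 2.

(ii) Every admissible walk from o to b_± has at least k − 1 steps. If it has exactly k − 1, its first step changes z by ±1 and w by δ.

(iii) There is a walk of k − 1 steps from o to b_± along which w increases strictly and ±z does not decrease.

**Lemma 6.** *Let T be as in Lemma 5, of length t, and let D be a fork for depth k. There is a program, combinatorially equivalent to D × T, in which J_k performs t pivots before any tie occurs.*

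**Proof.** Let p_0, …, p_t be the greedy path of T for φ. Let λ ≤ 1 be the least nonzero difference of values of φ on the grid. Choose θ > 0 with

$$\theta k\le\zeta_0,\qquad 2\theta k\max|\psi|<\lambda .$$

Then choose δ < θ min_i |ψ(p_i)|, small enough for D to be defined.

Build the stages of T over the base D, with ζ = θz. Let Φ be w plus the last x-coordinate. For a vertex v of D and a grid vertex p of T,

$$\Phi(v,p)=w(v)+\varphi(p)+\theta\,z(v)\,\psi(p). \tag{3}$$

By (3), the steps in D of any sequence of pivots form an admissible walk. By (i), every grid vertex over b_+ or b_− is better than every other grid vertex.

Suppose the algorithm is at (o, p_i) with i < t. We treat the case ψ(p_{i+1}) > 0 > ψ(p_i), the other being symmetric.

By (ii), a sequence of at most k pivots ending over b_+ or b_− contains at most one step in T. The best of the vertices (b_±, p), with p equal or adjacent to p_i, is (b_+, p_{i+1}). Indeed, p_{i+1} gains at least λ in φ over the other candidates, and the last term of (3) then favours b_+.

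This vertex can be reached in k pivots: move to (o, p_{i+1}), and then follow the walk in (iii). It is therefore the target.

Every plan now consists of the step from p_i to p_{i+1} and exactly k − 1 steps in D. If a step in D came first, then by (ii) it would change Φ by δ + θψ(p_i) < 0, which is impossible. So every plan begins with the pivot to (o, p_{i+1}). Starting at (o, p_0), we obtain t pivots without a tie. ∎

**Proof of Theorem 1(b).** For δ ≤ 1/k², let D be the polygon in the (z, w)-plane with vertices

$$(i,\ \delta i^2)\quad\text{for integers } |i|\le k-2,\qquad b_\pm=(\pm(k-1),\ 3).$$

These points are in strictly convex position. Put o = (0, 0). The graph of D is a cycle of length 2k − 1, in which the unique shortest walk from o to b_± has k − 1 steps. Since k ≥ 3, its first step leads to (±1, δ). So D is a fork.

Take for T the 2-reversible tower with m − 1 stages from (2), reducing the first L and the number G by one where parity requires. Its length is at least a constant times n^{m−1}. Lemma 6 gives a program of dimension 2m with at most 2k − 1 + (m − 1)(ν + 3) facets. This is at most n − 2 for large n. ∎

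**Proof of Theorem 2.** By following a shortest path to the optimum, we can find a program (R, ρ) of class (e, f) with a vertex u such that dist(u) = k − 3. Let u* be its optimum. Rescale and shift ρ so that ρ ≥ 3 on R and ρ(u*) exceeds all other vertex values by at least 2.

Choose an affine function σ whose maximum on R is 0 and is attained only at u. For δ ≤ 1 put

$$D=\{(q,z,w):\ q\in R,\quad |z|\le 1,\quad \sigma(q)+\delta|z|\le w\le\rho(q)\}.$$

As in Lemma 3, D is simple and is combinatorially the product of R and a pentagon. The pentagon has three lower vertices, at z = −1, 0, 1, and two upper ones, at z = ±1. Put o = (u, 0, 0) and b_± = (u*, ±1, ρ(u*)). Condition (i) holds.

Consider an admissible walk from o. While it is at lower vertices of the pentagon it cannot leave u, since that would lower σ. It needs at least two steps to reach an upper vertex, and it cannot descend again. From then on its steps in R are pivots for ρ.

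To reach b_± it therefore needs at least 2 + (k − 3) steps. In the case of equality its first step leads to (u, ±1, δ). This proves (ii). The walk through (u, ±1, δ) and (u, ±1, ρ(u)), continued along a shortest sequence of pivots in R, gives (iii).

Take for T a tower with r stages, with L = 8 in the first and three groups in each of the others. Every stage has 11 facets, and the length is at least 3^r. Now apply Lemma 6. ∎

## 2. Carrying out the whole plan

Let C_k be the rule that performs all pivots of a plan before planning again. We call one such sequence a *round*. All plans at a vertex have the same length and endpoint, so ties do not matter here.

**Theorem 7.** *Fix d ≥ 4 and put m = ⌊d/2⌋. For all sufficiently large n and all 1 ≤ k ≤ n, the largest number of pivots performed by C_k in programs of class (d, n) lies between two positive multiples of n^m/k^{m−1}. The multiples depend only on d.*

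Let out(u) be the number of pivots available at u. The upper bound rests on the following inequality. It holds at every vertex v of every d-dimensional program, for every positive integer s:

$$\sum_{u\in B_k(v)} s^{-\operatorname{out}(u)}\ \ge\ 1\qquad\text{whenever } k\ge d\,4^d s. \tag{4}$$

For s = 1 the sum is at least 1 for every k.

**Proof of Theorem 7 (assuming (4)).** On a k-greedy path p_0, …, p_t ending at the optimum, the rounds end at p_k, p_{2k}, …, p_t, and they use t pivots in all. For k < ν, the lower bound follows from (2) with r = m. For ν ≤ k ≤ n, the claimed order is n, and the one-stage tower suffices. In both cases we raise the dimension to d as before.

For the upper bound, let h_i be the number of vertices with out(u) = i. These numbers form the h-vector of the polytope. The Dehn–Sommerville relations and McMullen's Upper Bound Theorem [13] (see also [9]) state that

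$$h_i=h_{d-i},\qquad h_i\le\binom{n-d+i-1}{i}\le n^i .$$

Hence h_i ≤ n^{min(i,m)}. Put s = max{1, ⌊k/(d4^d)⌋}, so that k/(2d4^d) ≤ s ≤ n. By (4), any family of pairwise disjoint sets B_k(v) has at most

$$\sum_{i=0}^d h_i\,s^{-i}\ \le\ (d+1)\,(n/s)^m \tag{5}$$

members.

Let v_0 be the starting vertex and v_1, v_2, … the ends of the successive rounds. The criterion values on B_k(v_i) lie between those of v_i and v_{i+1}. So the sets B_k(v_i) with i even are pairwise disjoint. By (5) there are O((n/k)^m) rounds, and each has at most k pivots. ∎

It remains to prove (4). We first show that the number of facets within reach grows linearly until the optimum is in sight. Note that every face of a program is again a program.

**Lemma 8.** *In a program of dimension d ≥ 1, let t be an integer with 0 ≤ t ≤ dist(v). Then B_t(v) meets at least (t + 1)/4^{d−1} facets.*

**Proof.** We use induction on d. For d = 1 we have t ≤ 1, and the claim is clear. Let d ≥ 2. For a facet F, write top(F) for the largest criterion value on F.

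We proceed in phases. Phase i starts with a budget t_i ≥ 0, a vertex v_i ∈ B_{t−t_i}(v), and a facet F_i containing v_i. Initially t_1 = t, v_1 = v, and F_1 is any facet containing v.

Let r_i be the smaller of t_i and the least number of pivots, within F_i, from v_i to the best vertex of F_i. Let A_i be the set of vertices reachable from v_i by at most r_i pivots within F_i. Then A_i ⊆ B_t(v). Let S_i be the set of facets other than F_i that meet A_i. The induction hypothesis, applied to F_i, gives

$$r_i+1\ \le\ 4^{d-2}\,|S_i| . \tag{6}$$

If r_i = t_i, this is the last phase. Otherwise put t_{i+1} = t_i − r_i − 1. The best vertex of F_i then lies in A_i ⊆ B_{t−1}(v), so it is not the optimum of the program. Let S_i^+ consist of the facets F ∈ S_i with top(F) > top(F_i), and let S_i^− consist of the others. There are two cases.

(a) If |S_i^+| ≥ |S_i|/2, let F_{i+1} be a member of S_i^+ with the largest top. Let v_{i+1} be a vertex of A_i that lies on it.

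(b) Otherwise, obtain v_{i+1} by one pivot from the best vertex of F_i. Let F_{i+1} be any facet containing v_{i+1}.

In both cases v_{i+1} ∈ B_{t−t_{i+1}}(v), the vertex v_{i+1} is at least as good as v_i, and top(F_{i+1}) > top(F_i). The budgets decrease, so the process ends, and ∑(r_i + 1) = t + 1.

Let N be the number of facets that meet B_t(v). In a phase of type (a), the tops of the members of S_i^+ lie in the interval (top(F_i), top(F_{i+1})]. These intervals are disjoint. Hence the sum of |S_i| over the phases of type (a) is at most 2N.

In a phase of type (b), every member of S_i^− lies entirely below v_{i+1}, and so belongs to no later set S_j. These sets S_i^−, together with the set S_i of the last phase, are therefore pairwise disjoint. Hence the sum of |S_i| over all remaining phases is also at most 2N.

Summing (6) gives t + 1 ≤ 4^{d−2} · 4N. ∎

**Proof of (4).** We use induction on d. If B_k(v) contains the optimum, that vertex alone contributes 1. This covers d = 0.

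Otherwise put t = d4^{d−1}s. Then t ≤ k < dist(v), so by Lemma 8 the set B_t(v) meets at least ds facets.

Let F be one of them, and let out_F(u) count the pivots at u that stay in F. Since k − t ≥ (d − 1)4^{d−1}s, the induction hypothesis applies to F at a vertex of F ∩ B_t(v), with depth k − t. By simplicity, out_F(u) ≥ out(u) − 1. Therefore

$$1\ \le\sum_{u\in F\cap B_k(v)} s^{-\operatorname{out}_F(u)}\ \le\ s\sum_{u\in F\cap B_k(v)} s^{-\operatorname{out}(u)} .$$

Add these inequalities for ds such facets. Each vertex lies on d facets, so

$$ds\ \le\ ds\sum_{u\in B_k(v)} s^{-\operatorname{out}(u)} .$$

This proves (4), and with it Theorem 7. ∎

## 3. Concluding comments

Theorem 1(a) cannot be improved in order of magnitude, since there are only O(n^m) vertices. Its range of k cannot be extended by more than a factor depending on d. Indeed, Lemma 8 gives Δ(d, n) < 4^{d−1}n, a monotone analogue of Larman's bound for which we claim no priority. For k ≥ Δ(d, n), the rule J_k follows a shortest path to the optimum. With greedy tie-breaking, its worst case thus falls from order n^m to order n as k passes from n/3 to 4^{d−1}n.

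Theorem 2 gives a similar picture in growing dimension, for any tie-breaking. At depth Δ(d, n) the number of pivots is at most Δ(d, n), which is at most quasi-polynomial [9]. At every depth from 3 to Δ(d − 2r − 2, n − 11r − 5), it can be at least 3^r.

The polynomial Hirsch conjecture is reported in [2] to have been disproved. None of our theorems depends on this, but it has a consequence here. Suppose Δ(d, n) is not bounded by a polynomial in n, and take r = f in Theorem 2. Then for each constant C there are infinitely many n such that, for every 3 ≤ k ≤ n^C, the rule J_k needs at least 3^{(n−5)/12} pivots in some program with at most n facets.

The bound (5) also says something about polytopes without reference to pivot rules. Vertices at graph distance greater than 2k have disjoint sets B_k, whatever the criterion. Hence, for fixed d and 1 ≤ k ≤ n, a simple d-polytope with n facets has only O((n/k)^m) vertices at mutual distances greater than 2k. Products of polygons show that this order is attained.

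One gap remains. For growing k, our lower bound without ties is a factor n short of the upper bound n^m. We do not know whether a carefully chosen tie-breaking rule can gain that factor.
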